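# Minimax Regret of Disincentivizing Polarization on Every Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Chayes, Ikeokwu and Vitercik limit filter bubbles by requiring a platform to show each of $n$ users each of $k$ content categories with at least $\gamma$ times its population-average probability. Their main theorem is a two-arm regret lower bound under this constraint. We strengthen it to a two-sided characterization for any number of arms and any weighted, directed network, with the population average replaced by an average over neighbors. Their model is the complete network. For every network and every $\gamma<1$, once the horizon $T$ passes a polynomial threshold, the minimax regret is $\mathcal C_k\sqrt T$ up to universal constants and powers of $\log k$, where $\mathcal C_k$ is an explicit experimental-design value. For two arms the bounds match up to universal constants. On undirected vertex-transitive networks we compute $\mathcal C_k$ exactly from the spectrum, and we cover all $T\ge k$ and $\gamma\in[0,1]$. The network changes the rate polynomially. Expanders behave like the complete network, lattices have critical dimension four, and on some directed networks regret grows almost linearly in $k$.

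## 1 Introduction

A recommender that maximizes engagement learns to show each person only what she already likes. Borgs et al. [3] counter this with a cap on personalization: whatever the population sees, each user must see in a proportion of at least $\gamma$. They ask how much a platform loses by having to learn its users' tastes while obeying the cap.

Their rule compares a user with the whole population, so social ties play no role in it. A regulator may instead want each user to share some content with her friends, her region, or the accounts she follows. In this paper we determine the cost of learning for every such comparison group.

We keep the bandit model of [3], with $n$ users, $k$ categories, $T$ rounds and unknown stochastic rewards. We add a known stochastic matrix $W$ that records whom each user is compared with.

### 1.1 Our contributions

#### 1.1.1 Modeling contributions

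We require user $u$'s distribution over content to satisfy $p_u\ge\gamma\sum_vW_{uv}p_v$. The choice $W_{uv}=1/n$, which we call the *complete network*, is Formulation 1 of [3]. We show that the problem is governed by the matrix

$$M=(1-\gamma)(I-\gamma W)^{-1},$$

and from $M$ we define a number $\mathcal C_k$, the *design complexity* of the network.

#### 1.1.2 Technical contributions

Write $R_T^*$ for the minimax regret. Our main result (Theorem 5.2) is that for every network, every $\gamma<1$, and all $T\ge\mathrm{poly}(n,k,1/(1-\gamma))$,

$$c\,\frac{\mathcal C_k\sqrt T}{\log k}\;\le\;R_T^*\;\le\;121\,\mathcal C_k\sqrt{T\log k},$$

where $c>0$ is universal. The ratio between the two sides does not depend on $n$, $T$, $\gamma$ or $W$.

**Regret upper bounds.** An elimination algorithm that solves $O(\log T)$ convex programs has regret at most $n+120\,\mathcal C_k\sqrt{T\log k}$. This holds for all $T$ and all $\gamma\in[0,1]$.

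**Key challenge.** Exploring an arm for one user forces it on other users, whose rewards are needed in turn for other decisions. Exploration must therefore be planned jointly.

**Regret lower bounds.** We build a prior over instances from a dual solution of the same convex program.

**Key challenge.** The platform can learn through users for whom exploration is cheap. The prior must keep many overlapping decisions uncertain at once, however the platform moves its effort among them.

**Explicit rates.** If $W$ is symmetric and vertex-transitive with eigenvalues $\lambda_1,\dots,\lambda_n$, we prove the identity

$$\mathcal C_k^2=nk\sum_{l=1}^n\Big(\frac{1-\gamma}{1-\gamma\lambda_l}\Big)^2 .$$

Section 4 also gives the following rates, where $\varepsilon=1-\gamma$.

| Network | Order of $\mathcal C_k/\sqrt k$ |
|---|---|
| Complete network, regular expander, torus of dimension $d\ge5$ | $\sqrt n+n\varepsilon$ |
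| Torus of dimension $4$ | $\sqrt n+n\varepsilon\sqrt{\log(2/\varepsilon)}$ |
| Torus of dimension $d\le3$ | $\sqrt n+n\varepsilon^{d/4}$ |
| Everyone follows one influencer | $\sqrt n+n\sqrt\varepsilon$ |

### 1.2 Related work

Celis et al. [5] studied polarization through bandits with fixed bounds on exposure. Aslay et al. [1] maximize diversity of exposure on a graph as an offline problem. Maniu et al. [9] study bandits in which interests evolve under social influence, and Wang et al. [15] study bandits with network interference. In those two models the network acts on the rewards. In ours it acts on the feasible recommendations. The matrix $M$ is the personalized PageRank matrix, and also the equilibrium matrix of Friedkin and Johnsen [7].

The closest work is Borgs et al. [3]. For the complete network, $k=2$ and $T\ge4$, their main theorem states

$$R_T^*\ge\max\left\{\sqrt{\frac T8}\left(\frac{(1-\gamma)n}{8e}-\gamma\sqrt{\frac n{2\pi}}\right),\ \frac{\sqrt{nT}}{16e}\right\}.\tag{1}$$

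They also prove a lower bound of $\Omega(\sqrt{nkT})$, and give upper bounds of $\tilde O(n\sqrt{kT})$ for $\gamma<1$ and $\tilde O(\sqrt{nkT})$ for $\gamma=1$. We go further in three ways.

- *Arbitrary networks.* We make no assumption on $W$. The complete network turns out to have the smallest design complexity, up to a constant.
- *Matching bounds.* Their bounds differ by a factor of order $\sqrt n$ for $\gamma$ just below one, and by up to $\sqrt k$ for small $\gamma$. Ours differ by $O(\log^{3/2}k)$.
- *A stronger form of (1).* Lemma 3.1 holds on every network, and on the complete network it is at least four times (1).

Rewards mixed across agents appear in Shi et al. [12] and, for general weight matrices, in Réda et al. [10]. The latter work uses phased elimination and a variance functional of the same form as ours. There each agent samples freely and the guarantees are instance-dependent. Here one matrix mixes both the rewards and the sampling, and the guarantees are minimax.

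Several of our tools are borrowed. The confidence schedule follows Auer and Ortner [2]. The estimator is the logarithmic smoothing of Sakhi et al. [11], which is related to Catoni's estimator [4]. Finding a low-variance design through a minimax theorem follows Dudík et al. [6]. The lower bounds use the two-point comparisons of Assouad's method.

## 2 Notation and model

Logarithms are natural and vector inequalities are entrywise. We write $M_{\cdot i}$ for column $i$ of $M$, and $a\asymp b$ when $a/b$ lies between two positive constants. A matrix is *stochastic* if its rows are probability vectors.

**Problem definition.** There are $n$ users and $k\ge2$ arms. An instance $\nu$ gives each user $u$ and arm $j$ a reward distribution on $[0,1]$ with mean $\mu_{uj}$. The platform knows $T$, $\gamma\in[0,1]$ and a stochastic $n\times n$ matrix $W$. It does not know $\nu$.

**Interaction between platform and users.** In round $t$ the platform draws arms $(A_{t,u})_{u\in[n]}$ from a joint distribution that depends on the history. It then observes rewards $(X_{t,u})_{u\in[n]}$, which are independent given the arms. Let $p^{(t)}$ be the $n\times k$ matrix of marginal arm probabilities given the history. A policy is *feasible* if, for every round and history,

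$$p^{(t)}\ge\gamma Wp^{(t)}.\tag{2}$$

**Platform's goal.** The regret is

$$R_T(\pi,\nu)=T\max_p\sum_{u,j}p_{uj}\mu_{uj}-\mathbb E\sum_{t,u}X_{t,u},$$

where $p$ ranges over stochastic matrices satisfying (2). We set $R_T^*=\inf_\pi\sup_\nu R_T(\pi,\nu)$, with the infimum over feasible policies.

**Channels.** For $\gamma<1$, let $M=(1-\gamma)\sum_{l\ge0}\gamma^lW^l$. For $\gamma=1$, let $M$ be the limit as $\gamma\uparrow1$. This limit is the ergodic projector of the Markov chain $W$, and it satisfies $WM=M$. In both cases $M$ is stochastic.

**Lemma 2.1.** *A stochastic $n\times k$ matrix $p$ satisfies (2) if and only if $p=Mq$ for a stochastic $n\times k$ matrix $q$.*

*Proof.* For $\gamma<1$, the matrix $M^{-1}p=(p-\gamma Wp)/(1-\gamma)$ has unit row sums, and it is nonnegative exactly when (2) holds. For $\gamma=1$, comparing row sums shows that (2) means $p=Wp$. This implies $p=Mp$. Conversely, $WMq=Mq$. ∎

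We call row $q_i$ the choice of *channel* $i$. User $u$ receives a share $M_{ui}$ of her content from that channel. Define

$$\theta_{ij}=\sum_uM_{ui}\mu_{uj},\qquad x_{ij}=\frac1T\sum_t\mathbb E\,q^{(t)}_{ij},$$

taking $q^{(t)}=p^{(t)}$ when $\gamma=1$ and no other representation is specified. Lemma 2.1 gives

$$R_T(\pi,\nu)=T\sum_{i,j}x_{ij}\Big(\max_l\theta_{il}-\theta_{ij}\Big).\tag{3}$$

The expected number of times user $u$ sees arm $j$ is $T(Mx)_{uj}$.

## 3 A first attempt to measure the difficulty of a network

If each user saw each arm $T$ times, we could estimate $\theta_{ij}$ with error of order $\|M_{\cdot i}\|_2/\sqrt T$. This suggests measuring a network by

$$\mathcal L=\sum_i\|M_{\cdot i}\|_2 .$$

This quantity does give a lower bound. The proof is in Appendix A.

**Lemma 3.1.** *For every $W$, $\gamma\in[0,1]$ and $T\ge1$, we have $R_T^*\ge n/2$. For $k=2$ we also have $R_T^*\ge\frac3{32}\mathcal L\sqrt T$.*

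On the complete network, $\mathcal L^2=n(1+(n-1)(1-\gamma)^2)\ge\max\{n,n^2(1-\gamma)^2\}$. Since $3/32>4/(16e)>4/(8e\sqrt8)$, the lemma improves (1) by a factor of at least four.

However, $\mathcal L$ ignores the cost of obtaining samples. Consider the *influencer network*, where $W_{u1}=1$ for all $u$. Then $M_{11}=1$, and each other user has $M_{u1}=\gamma$ and $M_{uu}=1-\gamma$. Hence $\mathcal L\le\sqrt n+n(1-\gamma)$. Once channel 1 has settled on an arm, a follower can see other arms in only a $1-\gamma$ fraction of the rounds. We will find that the true coefficient of $\sqrt T$ for two arms is of order $\sqrt n+n\sqrt{1-\gamma}$. At $1-\gamma=n^{-1/2}$, this exceeds $\mathcal L$ by a factor of order $n^{1/4}$.

## 4 The design complexity of a network

### 4.1 Definition

The example suggests counting only the samples supplied by channels that still consider an arm plausible. Let $S=(S_1,\dots,S_n)$ be a family of subsets of $[k]$, possibly empty. Let $Q_S$ be the set of matrices whose row $i$ is a probability vector supported on $S_i$, or is zero if $S_i=\emptyset$. Define

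$$V_{ij}(q)=\sum_{u:\,M_{ui}>0}\frac{M_{ui}^2}{(Mq)_{uj}},\qquad \mathcal C(S)=\min_{q\in Q_S}\sum_i\max_{j\in S_i}\sqrt{V_{ij}(q)},\qquad \mathcal C_k=\max_S\mathcal C(S).\tag{4}$$

Division by zero gives $+\infty$, and an empty maximum is zero. The function $\sqrt{V_{ij}}$ is the Euclidean norm of a vector of nonnegative convex functions, so the inner problem is convex. Its objective is lower semicontinuous, so the minimum is attained.

The definition also makes sense for $k=1$, where it reads

$$\mathcal C_1=\max_{U\subseteq[n]}\ \sum_{i\in U}\Bigg(\sum_{u:\,M_{ui}>0}\frac{M_{ui}^2}{\sum_{l\in U}M_{ul}}\Bigg)^{1/2}.\tag{5}$$

All proofs for this section are in Appendix B.

**Lemma 4.1.** *For $k\ge1$,*

$$\sqrt{nk}\le\sqrt k\,\mathcal L\le\mathcal C_k\le\sqrt k\sum_i\|M_{\cdot i}\|_1^{1/2}\le n\sqrt k .$$

*For $k\ge2$, we have $\mathcal C_{k-1}\le\mathcal C_k\le2\sqrt2\,\mathcal C_{k-1}$.*

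### 4.2 Symmetric networks

Symmetric matrices include the random walks on all regular undirected graphs. For these networks, the maximum over exponentially many families in (4) is controlled by the diagonal of $M^2$.

**Theorem 4.2.** *Let $W$ be symmetric and $\gamma\in[0,1]$. Then*

$$\sqrt k\sum_i\sqrt{(M^2)_{ii}}\;\le\;\mathcal C_k\;\le\;n\sqrt{k\max_i(M^2)_{ii}}.$$

*In particular, if $W$ is also vertex-transitive, then $\mathcal C_k=\sqrt{nk\operatorname{tr}(M^2)}$.*

**Corollary 4.3.** *On the complete network, $\mathcal C_k=\sqrt{nk(1+(n-1)(1-\gamma)^2)}$. The first row of the table in Section 1.1.2 holds for every symmetric $W$ whose second-largest eigenvalue is at most $1-\delta$, with constants depending only on $\delta\in(0,1]$. The torus entries hold for the nearest-neighbor walk on $\mathbb Z_m^d$, $m\ge3$, with constants depending only on $d$.*

### 4.3 Directed networks

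On directed networks, even the usual $\sqrt k$ dependence can fail.

**Proposition 4.4.** *(a) On the influencer network, $\mathcal C_k\asymp\sqrt k\,(\sqrt n+n\sqrt{1-\gamma})$.*

*(b) For every $k\ge2$, there are a network and a $\gamma<1$ for which $\mathcal C_k\ge k\,\mathcal C_2/15$.*

## 5 Regret analysis

We give the algorithm in Section 5.1 and the matching lower bounds in Section 5.2.

### 5.1 Regret upper bound

**Algorithm 1 (Channel Elimination).** Start with $S_i=[k]$ for all $i$. For $\ell=0,1,\dots$, run the following phase with $L=2^\ell$, stopping after round $T$.

1. Choose $q\in Q_S$ attaining $\mathcal C(S)$. Set $p=Mq$ and $v_i=\max_{j\in S_i}V_{ij}(q)$.
2. For $L$ rounds, draw each user's arm independently from $p_u$.
3. Set $b=\log(kT/L)$, $r_i=\sqrt{bv_i/L}$ and $\eta_i=\sqrt{b/(Lv_i)}$. For $j\in S_i$, compute
$$\hat\theta_{ij}=\frac1{\eta_iL}\sum_{t\text{ in phase }\ell}\ \sum_{u:\,M_{ui}>0}\log\Big(1+\eta_i\frac{M_{ui}X_{t,u}\mathbf 1\{A_{t,u}=j\}}{p_{uj}}\Big).$$
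4. Keep in $S_i$ the arms with $\hat\theta_{ij}\ge\max_{l\in S_i}\hat\theta_{il}-4r_i$.

A channel with $M_{\cdot i}=0$ incurs no regret and skips steps 3 and 4. The policy is feasible by Lemma 2.1. We prove the following guarantee in Appendix C.

**Theorem 5.1.** *For every $W$, $\gamma\in[0,1]$, $T\ge1$ and $\nu$, Algorithm 1 has regret at most $n+120\,\mathcal C_k\sqrt{T\log k}$.*

### 5.2 Regret lower bound

Our main result shows that this guarantee is nearly optimal on each individual network.

**Theorem 5.2.** *There are universal constants $c,C_0>0$ such that for every stochastic $W$, every $\gamma\in[0,1)$, every $k\ge2$ and every $T\ge T_0:=C_0n^9k^6/(1-\gamma)^2$,*

$$c\,\frac{\mathcal C_k\sqrt T}{\log k}\le R_T^*\le121\,\mathcal C_k\sqrt{T\log k}.$$

*In particular, for $k=2$ we have $R_T^*\asymp\mathcal C_1\sqrt T$ with universal constants, where $\mathcal C_1$ is given by (5).*

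*Proof.* Combine Theorem 5.1 with Lemma 5.5 below. The additive $n$ is absorbed because $\mathcal C_k\ge\sqrt{nk}$ and $T\ge n$. The last claim uses Lemma 4.1. ∎

With Proposition 4.4(b), this shows that passing from two arms to $k$ arms can multiply the minimax regret by $\Omega(k/\log k)$.

On symmetric networks we have bounds that need no long horizon.

**Corollary 5.3.** *If $W$ is symmetric, $\gamma\in[0,1]$ and $T\ge k$, then for a universal $c>0$,*

$$c\Big(n+\frac{\sqrt{kT}}{\log k}\sum_i\sqrt{(M^2)_{ii}}\Big)\le R_T^*\le n+120\,n\sqrt{kT\log k\,\max_i(M^2)_{ii}}.$$

*If $W$ is also vertex-transitive, $R_T^*$ therefore equals $n+\sqrt{nkT\operatorname{tr}(M^2)}$ up to universal constants and powers of $\log k$.*

*Proof.* Combine Lemma 3.1, Theorem 4.2, Theorem 5.1 and Lemma 5.4. ∎

It remains to prove the two lower bounds. In both, $c>0$ is universal.

**Lemma 5.4.** *For every $W$, $\gamma\in[0,1]$ and $T\ge k$, we have $R_T^*\ge c\,\mathcal L\sqrt{kT}/\log k$.*

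**Lemma 5.5.** *For every $W$, $\gamma<1$ and $T\ge T_0$, we have $R_T^*\ge c\,\mathcal C_k\sqrt T/\log k$.*

The complete proofs are in Appendix D. We outline the second one here.

*Proof sketch.* Take a worst family $S$, an optimal design $q$, and dual weights $y$. Reserve one arm with a known mean. Perturb every other mean $\mu_{uj}$ independently, with variance roughly proportional to $1/(T(Mq)_{uj})$. Since $M$ is invertible, we can center these perturbations so that arm $j$ beats the reserved arm in channel $i$ with probability $y_{ij}/2$. Arms with small dual weight are made so poor that a good policy almost never selects them. Optimality of $q$ implies that no allocation among the remaining arms collects more weighted information than $q$ does. A constant fraction of the weighted decisions therefore remains unresolved.

## 6 Conclusions and discussion

We have determined how a social network affects the cost of learning under a personalization cap. For any fixed number of arms and long horizons, one design value gives the minimax regret up to constants that are uniform over all networks.

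Three questions remain. First, our bounds differ by $O(\log^{3/2}k)$, and we have not determined the exact logarithmic dependence. Second, on general networks the matching lower bound needs $\gamma<1$ and $T\ge T_0$. We have not optimized $T_0$, and shorter horizons may have different rates. Third, we treat only the hard constraint. The two penalty formulations of [3] have network versions as well.

## A Proofs about the first attempt (Section 3)

*Proof of Lemma 3.1.* Draw $J$ uniformly from $[k]$ and set $\mu_{uj}=\mathbf 1\{j=J\}$. Showing $J$ to everyone is feasible and earns $n$, while any policy earns $n/k$ on average in round one. Later rounds have nonnegative regret, so $R_T^*\ge n/2$.

Now let $k=2$ and $a=3/(8\sqrt{2T})$. Draw independent uniform signs $\xi_u$, and use Bernoulli rewards with means $(\frac12+a\xi_u,\frac12-a\xi_u)$. Put $Z_i=\sum_uM_{ui}\xi_u$. The regret of channel $i$ in round $t$ is

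$$a\big(|Z_i|-(q^{(t)}_{i1}-q^{(t)}_{i2})Z_i\big).$$

The sharp Khinchin inequality [14] states that $\mathbb E|Z_i|\ge\|M_{\cdot i}\|_2/\sqrt2$.

Let $m_u$ be the posterior mean of $\xi_u$ before round $t$. The likelihood factors over users, so the posterior is a product measure. Hence $\mathbb E[m_um_v]=\mathbb E[\xi_u\xi_v]=0$ for $u\ne v$.

Whichever arm user $u$ sees, her reward is equivalent to a sign $Y$ with $\mathbb E[Y\mid\xi_u]=2a\xi_u$. It updates $m_u$ to $(m_u+2aY)/(1+2am_uY)$. This martingale increment has conditional second moment

$$\frac{4a^2(1-m_u^2)^2}{1-4a^2m_u^2}\le4a^2.$$

Thus $\mathbb Em_u^2\le4a^2(t-1)$, and

$$\mathbb E\big[(q^{(t)}_{i1}-q^{(t)}_{i2})Z_i\big]\le\mathbb E\Big|\sum_uM_{ui}m_u\Big|\le2a\sqrt{t-1}\,\|M_{\cdot i}\|_2 .$$

Summing over $i$ and $t$, the average regret is at least $\mathcal L\big(aT/\sqrt2-\frac43a^2T^{3/2}\big)=\frac3{32}\mathcal L\sqrt T$. ∎

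## B Proofs about the design complexity (Section 4)

*Proof of Lemma 4.1.* The entries of $M$ sum to $n$, so the two outer inequalities follow from Cauchy–Schwarz.

If every $S_i=[k]$, then $Mq$ is stochastic and $\sum_j1/(Mq)_{uj}\ge k^2$. Hence $\max_jV_{ij}(q)\ge k\|M_{\cdot i}\|_2^2$, which gives $\mathcal C_k\ge\sqrt k\,\mathcal L$. For any $S$, the design that is uniform on each $S_i$ has $(Mq)_{uj}\ge M_{ui}/k$ for $j\in S_i$. Hence $V_{ij}(q)\le k\|M_{\cdot i}\|_1$.

Monotonicity in $k$ is immediate. For the last inequality, split $S_i$ into $S_i'=S_i\cap[k-1]$ and $S_i''=S_i\cap\{k\}$, with optimal designs $q'$ and $q''$. Some $q\in Q_S$ dominates $(q'+q'')/2$. Therefore $\mathcal C(S)\le\sqrt2\,(\mathcal C(S')+\mathcal C(S''))\le2\sqrt2\,\mathcal C_{k-1}$. ∎

**Regularized designs.** For $\rho>0$, let

$$V^\rho_{ij}(q)=\sum_u\frac{M_{ui}^2}{(Mq)_{uj}+\rho},$$

and define $\mathcal C^\rho(S)$ by using $V^\rho$ in (4). As $\rho\downarrow0$, these continuous objectives increase to the original one on the compact set $Q_S$. Their sublevel sets at height $\sup_\rho\mathcal C^\rho(S)$ are nested, compact and nonempty, so they have a common point. Thus $\mathcal C^\rho(S)\uparrow\mathcal C(S)$.

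A continuous convex-concave function on a product of compact convex sets has a saddle point [13]. Apply this to $\sum_{i,j}y_{ij}\sqrt{V_{ij}^\rho(q)}$ on $Q_S\times Q_S$. We obtain $q,y\in Q_S$ such that row $y_i$ is supported on the maximizers of $V^\rho_{ij}(q)$ over $j\in S_i$, and

$$\mathcal C^\rho(S)=\sum_{i,j}y_{ij}\sqrt{V^\rho_{ij}(q)}\le\sum_{i,j}y_{ij}\sqrt{V^\rho_{ij}(x)}\qquad\text{for all }x\in Q_S.\tag{6}$$

Theorem 4.2 rests on the following inequality for resolvents.

**Claim B.1.** *Let $W$ be symmetric and $f_u=(M^2)_{uu}$. For every positive vector $x\in\mathbb R^n$,*

$$\Psi(x):=\sum_u\frac{\sum_iM_{ui}^2x_i}{(Mx)_u}\le n\max_uf_u .$$

*Proof.* By continuity we may assume $0<\gamma<1$. Let $s=Mx$, let $N_{ui}=M_{ui}^2$, and let $K=NM^{-1}$. Then $\Psi(x)=\sum_{u,v}K_{uv}s_v/s_u$.

We first show that $K$ is nonpositive off the diagonal. For $u\ne v$, the identity $M(I-\gamma W)=(1-\gamma)I$ gives $M_{uv}=\gamma\sum_iM_{ui}W_{iv}$. The columns of $W$ sum to one, so Jensen's inequality yields

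$$(1-\gamma)K_{uv}=M_{uv}^2-\gamma\sum_iM_{ui}^2W_{iv}\le0.$$

Let $w_u=\log s_u$. We have $s_v/s_u\ge1+w_v-w_u$, with equality when $u=v$. Also $K\mathbf 1=f$ and, by symmetry, $\mathbf 1^\top K=f^\top M^{-1}$. It follows that

$$\Psi(x)\le\sum_{u,v}K_{uv}(1+w_v-w_u)=\sum_uf_u(1+d_u),$$

where $d=(M^{-1}-I)w=\frac\gamma{1-\gamma}(I-W)w$.

The entries of $d$ sum to zero. Since $s\ge\gamma Ws$, concavity of the logarithm gives $w_u\ge\log\gamma+(Ww)_u$. Hence $d_u\ge\gamma\log\gamma/(1-\gamma)\ge-1$. The weights $1+d_u$ are therefore nonnegative and sum to $n$, which proves the claim. ∎

*Proof of Theorem 4.2.* The lower bound is Lemma 4.1. For the upper bound, take $x=y$ in (6) and apply Cauchy–Schwarz:

$$\mathcal C^\rho(S)^2\le n\sum_j\sum_iy_{ij}V^\rho_{ij}(y)\le n\sum_j\Psi(y_{\cdot j}+\rho\mathbf 1)\le n^2k\max_uf_u .$$

The middle step uses $M\mathbf 1=\mathbf 1$. Now let $\rho\downarrow0$. On a vertex-transitive network, every $f_u$ equals $\operatorname{tr}(M^2)/n$. ∎

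*Proof of Corollary 4.3.* Let $\varepsilon=1-\gamma$. We treat $\varepsilon>0$. The case $\varepsilon=0$ follows by taking limits in $M$.

On the complete network, $M$ has eigenvalue $1$ once and eigenvalue $\varepsilon$ with multiplicity $n-1$. Under the spectral gap assumption, its eigenvalues on $\mathbf 1^\perp$ lie in $[\varepsilon/2,\varepsilon/\delta]$. Hence $(M^2)_{ii}\asymp1/n+\varepsilon^2$ for every $i$.

On the torus, the eigenvalues of $W$ are $\lambda_a=\frac1d\sum_{l=1}^d\cos(2\pi a_l/m)$, for $a\in\mathbb Z^d\cap(-m/2,m/2]^d$. They satisfy $1-\gamma\lambda_a\asymp\varepsilon+|a|^2/m^2$. With $r=m\sqrt\varepsilon$, summing over shells gives

$$\operatorname{tr}(M^2)\asymp1+\sum_{s=1}^ms^{d-1}\min\{1,(r/s)^4\}.$$

This is of order $1+r^d$ for $d\le3$, of order $1+r^4\log(2/\varepsilon)$ for $d=4$, and of order $1+r^4m^{d-4}$ for $d\ge5$. For $d=4$ and $r<1$, we used $r^4\log(1/r)=O(1)$. Substitute $n=m^d$ and apply Theorem 4.2. ∎

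*Proof of Proposition 4.4.* (a) Lemma 4.1 gives $\sqrt{nk}\le\mathcal C_k\le\sqrt k\,(\sqrt n+(n-1)\sqrt{1-\gamma})$. Now take $S_1=\emptyset$ and $S_i=[k]$ for $i>1$. Then $V_{ij}(q)=(1-\gamma)/q_{ij}$ when $\gamma<1$, so $\mathcal C_k\ge(n-1)\sqrt{k(1-\gamma)}$.

(b) Let $N=k^5$, $\delta=k^{-3}$ and $\gamma=1-N^{-2}$. Take $k$ groups of $N$ *hubs*, each with $W_{ii}=1$. Give every hub $N$ *followers*. A follower of hub $i$ puts weight $\delta$ on $i$ and spreads weight $1-\delta$ evenly over the hubs outside $i$'s group. For a follower $u$ and a hub $i$, we have $M_{uu}=1-\gamma$ and $M_{ui}=\gamma W_{ui}$.

Take $S_i=\{a\}$ for hubs in group $a$, and $S_i=\emptyset$ for followers. Each hub's own followers contribute $N\gamma\delta=\gamma k^2$ to its variance. Thus $\mathcal C_k\ge\sqrt\gamma\,k^2N$.

To bound (5), fix $U$. Followers contribute at most $kN^2\sqrt{1-\gamma}=kN$ in total. Let $n_a$ count the hubs of group $a$ in $U$, and number the groups so that $n_1$ is largest. For a hub $i\in U$ in group $a$, the inner sum in (5) has three parts.

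- The hub itself contributes $1$.
- Followers of other groups contribute at most $\sum_uM_{ui}/n_a\le N/n_a$, where the sum is over those followers.
- Its own followers contribute at most $N\delta=k^2$. If $a\ne1$, their denominators are at least $\gamma n_1/(2kN)$, so they contribute at most $2k\delta^2N^2/n_1\le2N/n_a$.

Group $a$ therefore contributes at most $2N+kN\mathbf 1\{a=1\}$ to (5), and $\mathcal C_1\le4kN$. Since $\mathcal C_2\le2\sqrt2\,\mathcal C_1$ and $\sqrt\gamma>0.99$, the claim follows. ∎

## C Proofs about the regret upper bound (Section 5.1)

*Proof of Theorem 5.1.* Let $\ell^*=\lfloor\log_2T\rfloor$ be the last phase. Fix $\ell<\ell^*$ and condition on the earlier phases. Note that $b\ge\log4>1$.

For $j\in S_i$, put $Y_{t,u}=M_{ui}X_{t,u}\mathbf 1\{A_{t,u}=j\}/p_{uj}$. These variables are independent and nonnegative, with $\sum\mathbb EY_{t,u}=L\theta_{ij}$ and $\sum\mathbb EY_{t,u}^2\le Lv_i$. Using $1+z\le e^z$, and $(1+z)^{-1}\le1-z+z^2$ for $z\ge0$, we get

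$$\mathbb E\,e^{\eta_iL(\hat\theta_{ij}-\theta_{ij})}\le1,\qquad\mathbb E\,e^{\eta_iL(\theta_{ij}-\hat\theta_{ij})}\le e^{\eta_i^2Lv_i}=e^b.$$

Define the excess error $e_i=\max_{j\in S_i}(|\hat\theta_{ij}-\theta_{ij}|-2r_i)_+$. Since $\eta_iLr_i=b$ and $z_+\le e^z$,

$$\mathbb Ee_i\le\frac{k(1+e^b)e^{-2b}}{\eta_iL}\le2ke^{-b}r_i=\frac{2Lr_i}T.\tag{7}$$

Let $j^*$ be the best arm in $S_i$. If $j^*$ is eliminated, the empirical leader survives and has mean at least $\theta_{ij^*}-2e_i$. So the best surviving mean drops by at most $2e_i$. In every case, each survivor has mean at least $\theta_{ij^*}-8r_i-2e_i$.

With superscripts denoting phases, channel $i$ thus loses at most $8r_i^\ell+2\sum_{\ell'\le\ell}e_i^{\ell'}$ per round in phase $\ell+1$. Phase zero costs at most $n$. By (7) and $\sum_i\sqrt{v_i}\le\mathcal C_k$,

$$R_T\le n+\sum_{\ell<\ell^*}\sum_i\mathbb E\big[16\cdot2^\ell r_i^\ell+2Te_i^\ell\big]\le n+20\,\mathcal C_k\sum_{\ell<\ell^*}\sqrt{2^\ell\log(kT/2^\ell)}.$$

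For $s=\ell^*-\ell$, we have $2^\ell\le T2^{-s}$ and $\log(kT/2^\ell)\le(s+2)\log k$. The theorem follows from $\sum_{s\ge1}2^{-s/2}\sqrt{s+2}<6$. ∎

## D Proofs about the regret lower bounds (Section 5.2)

### D.1 A testing bound for Gaussian priors

Set $H=\sqrt{2\log(2k)}\ge1$ and $\beta=1/(17600H^2)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix a feasible policy.

Given numbers $m_{uj}$ and $\sigma_{uj}\ge0$, draw independent standard normal variables $G_{uj}$ and put $\tilde\mu_{uj}=m_{uj}+\sigma_{uj}G_{uj}$. The instance has Bernoulli rewards whose mean $\mu_{uj}$ is the point of $[\frac14,\frac34]$ nearest to $\tilde\mu_{uj}$.

Let $x(G)$ be the policy's average allocation on this instance, as in (3), and let $\bar x=\mathbb Ex(G)$. Define $\tilde\theta=M^\top\tilde\mu$ and

$$\tilde R=T\,\mathbb E\sum_{i,j}x_{ij}(G)\Big(\max_l\tilde\theta_{il}-\tilde\theta_{ij}\Big).$$

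By (3),

$$\sup_\nu R_T(\pi,\nu)\ge\tilde R-2T\sum_i\mathbb E\max_j\Big|\sum_uM_{ui}(\tilde\mu_{uj}-\mu_{uj})\Big|.\tag{8}$$

Let $\tau_{ij}^2=\sum_uM_{ui}^2\sigma_{uj}^2$. When $\tau_{ij}>0$, set

$$z_{ij}=\frac{\max_{l\ne j}\tilde\theta_{il}-\mathbb E\tilde\theta_{ij}}{\tau_{ij}},\qquad I_{ij}=\frac T{\tau_{ij}^2}\sum_u(M\bar x)_{uj}M_{ui}^2\sigma_{uj}^4 .$$

Here $z_{ij}$ is the standardized level that arm $j$ must exceed, and $I_{ij}$ measures the information collected about it.

**Claim D.1.** *Let $\mathcal A$ be a set of pairs $(i,j)$ with $\tau_{ij}>0$. For each pair, let $\alpha_{ij}\in[\frac1{4k},\frac12]$ and $h_{ij}=\bar\Phi^{-1}(\alpha_{ij})$, and suppose that $\mathbb P(0\le z_{ij}\le h_{ij})\ge\frac14$. Then*

$$\tilde R\ge\frac T{512H}\sum_{(i,j)\in\mathcal A}\alpha_{ij}\tau_{ij}\big(1-2200H^2I_{ij}\big).$$

*Proof.* Since $\bar\Phi(H)\le\frac12e^{-H^2/2}=\frac1{4k}$, we have $0\le h_{ij}\le H$. Let $g_{ij}=(\tilde\theta_{ij}-\mathbb E\tilde\theta_{ij})/\tau_{ij}$, which is standard normal. Define the events

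$$O_{ij}=\{0\le z_{ij}\le h_{ij}\},\quad E^+_{ij}=\{h_{ij}+\tfrac1H\le g_{ij}\le h_{ij}+2\},\quad E^-_{ij}=\{-2\le g_{ij}\le-1\}.$$

On $O_{ij}\cap E_{ij}^+$, arm $j$ is best for channel $i$ by a margin of at least $\tau_{ij}/H$. For fixed $i$, these events are disjoint. On $O_{ij}\cap E^-_{ij}$, arm $j$ is suboptimal by at least $\tau_{ij}/H$. Each observation gives a lower bound on $\tilde R$, and averaging the two yields

$$\tilde R\ge\frac T{2H}\sum_{\mathcal A}\tau_{ij}\,\mathbb E\Big[\mathbf 1_{O_{ij}}\big(\mathbf 1_{E^+_{ij}}(1-x_{ij}(G))+\mathbf 1_{E^-_{ij}}x_{ij}(G)\big)\Big].\tag{9}$$

Fix a pair and drop its subscripts from $g,h,\alpha,O,E^\pm$. We have $\mathbb P(E^-)>1/8$. Since $\bar\Phi(h+1)\le e^{-1/2}\bar\Phi(h)$,

$$\mathbb P(E^+)\ge\int_h^{h+1}\phi(s+1/H)\,ds\ge e^{-5/2}(1-e^{-1/2})\alpha\ge\frac\alpha{32}.$$

Write $g=\sum_ua_uG_{uj}$, where $a_u=M_{ui}\sigma_{uj}/\tau_{ij}$ defines a unit vector. The component $G^\perp$ of $G$ orthogonal to this direction is independent of $g$, and it determines $O$.

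Construct $G^+$ and $G^-$ with the same $G^\perp$ and with coordinates $g^\pm$ drawn independently from the law of $g$ given $E^\pm$. Then $G^\pm$ has the law of $G$ given $E^\pm$. The expectation in (9) is at least

$$\frac\alpha{32}\,\mathbb E\big[\mathbf 1_O\big(1-x_{ij}(G^+)+x_{ij}(G^-)\big)\big].\tag{10}$$

Let $D$ be the relative entropy of the history under $G^-$ with respect to the history under $G^+$. The quantity $x_{ij}$ is the expectation of a fixed $[0,1]$-valued function of the history. Pinsker's inequality gives

$$x_{ij}(G^+)-x_{ij}(G^-)\le\sqrt{D/2}\le\tfrac12+\tfrac D4 .$$

By the chain rule, $D$ is the sum over users and arms of the expected number of pulls under $G^-$ times the relative entropy of the two reward distributions (see [8, Lemma 15.1]). For Bernoulli means in $[\frac14,\frac34]$, the latter is at most $\frac{16}3$ times their squared difference.

The two instances differ only on arm $j$. For user $u$, the difference is at most $\sigma_{uj}a_u|g^+-g^-|\le5H\sigma_{uj}a_u$. Moreover, $\mathbb Ex(G^-)\le8\bar x$ because $\mathbb P(E^-)>1/8$. Hence

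$$\mathbb ED\le\tfrac{16}3\cdot25H^2\cdot8\,I_{ij}.$$

Since $\mathbb P(O)\ge1/4$, the quantity (10) is at least $\frac\alpha{32}\big(\frac18-267H^2I_{ij}\big)$. Substituting into (9) proves the claim. ∎

### D.2 Proof of Lemma 5.4

Take $m_{uj}=\frac12$ and $\sigma_{uj}=\sigma:=\sqrt{\beta k/T}$. Let $\mathcal A$ contain all pairs with $M_{\cdot i}\ne0$, and let $\alpha_{ij}=1/(2k)$. Each $z_{ij}$ is the maximum of $k-1$ independent standard normal variables, so

$$\mathbb P(0\le z_{ij}\le h_{ij})=\big(1-\tfrac1{2k}\big)^{k-1}-2^{-(k-1)}\ge\tfrac14 .$$

Equality holds for $k=2$, and Bernoulli's inequality covers $k\ge3$.

We have $\tau_{ij}=\sigma\|M_{\cdot i}\|_2$. Since $M\bar x$ is stochastic, $\sum_jI_{ij}=T\sigma^2=\beta k$. As $2200H^2\beta=1/8$, Claim D.1 gives

$$\tilde R\ge\frac{T\sigma\mathcal L}{2048H}.$$

The errors $\zeta_{uj}=\tilde\mu_{uj}-\mu_{uj}$ are independent and symmetric. Integrating the bound $\mathbb P(|G_{uj}|>s)\le e^{-s^2/2}$ and using $\sigma^2\le\beta$, we get

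$$\mathbb E\zeta_{uj}^2\le2\sigma^2e^{-1/(32\sigma^2)}\le2\sigma^2(2k)^{-1100}.$$

Bound the maximum over $j$ in (8) by the Euclidean norm. The subtracted term is then at most $2T\sigma\mathcal L\sqrt{2k}\,(2k)^{-550}$, which is less than half of our bound on $\tilde R$. The worst-case regret is therefore at least $\mathcal L\sqrt{\beta kT}/(4096H)\ge c\,\mathcal L\sqrt{kT}/\log k$. ∎

### D.3 Proof of Lemma 5.5

**Step 1: the design and its dual.** Choose $S$ with $S_i\subseteq[k-1]$ and $\mathcal C(S)=\mathcal C_{k-1}$. Let $\rho=1/(8n^2k^2)$, and take the saddle point $(q,y)$ from (6). Write $p=Mq$, $V_{ij}=V^\rho_{ij}(q)$ and $\kappa=\mathcal C^\rho(S)$. Each $V_{ij}$ is positive because $M_{ii}\ge1-\gamma$.

We first show that regularization loses only a constant. Let $q'$ be the average of $q$ and the design that is uniform on each $S_i$. For $j\in S_i$, we have $(Mq')_{uj}\ge(p_{uj}+M_{ui}/k)/2$. Separating the users with $M_{ui}\ge k\rho$ from the rest gives

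$$V_{ij}(q')\le2V_{ij}+2nk^2\rho=2V_{ij}+\frac1{4n}.$$

Thus $\mathcal C_{k-1}\le\sqrt2\,\kappa+\sqrt n/2$. By Lemma 4.1,

$$\mathcal C_k/8\le\kappa\le n\sqrt k.\tag{11}$$

Next define the linear, entrywise nondecreasing functions

$$\Lambda_{ij}(x)=\frac1{V_{ij}}\sum_u\frac{M_{ui}^2(Mx)_{uj}}{(p_{uj}+\rho)^2}.$$

The derivative of $\sqrt{V^\rho_{ij}}$ at $q$ in direction $x-q$ is $\frac12\sqrt{V_{ij}}\,(\Lambda_{ij}(q)-\Lambda_{ij}(x))$. Also $\Lambda_{ij}(q)\le1$. First-order optimality in (6) therefore gives

$$\sum_{i,j}y_{ij}\sqrt{V_{ij}}\,\Lambda_{ij}(x)\le\kappa\qquad\text{for all }x\in Q_S.\tag{12}$$

Let $\mathcal A=\{(i,j):y_{ij}\ge1/(2k)\}$. This set retains at least half the mass of each row of $y$, and $V_{ij}$ is constant on the support of that row. Hence

$$\sum_{\mathcal A}y_{ij}\sqrt{V_{ij}}\ge\kappa/2.\tag{13}$$

Call a pair $(i,j)\notin\mathcal A$ with $j<k$ *excluded*.

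**Step 2: the prior.** Set $\sigma_{uk}=0$, and for $j<k$ set

$$\sigma_{uj}^2=\frac\beta{T(p_{uj}+\rho)}\le\frac{n^2k^2}T.$$

For $j<k$, we then have $\tau_{ij}=\sqrt{\beta V_{ij}/T}\le\bar\tau:=n^{3/2}k/\sqrt T$ and $I_{ij}=\beta\Lambda_{ij}(\bar x)$.

Let $B=(1-\gamma)/(16n)$. If $C_0\ge2^{16}$, then $T\ge T_0$ implies

$$\bar\tau/B\le\rho/2.\tag{14}$$

On $\mathcal A$, put $\alpha_{ij}=y_{ij}/2$ and $\Delta_{ij}=h_{ij}\tau_{ij}$. Put $\Delta_{ij}=B$ on excluded pairs and $\Delta_{ik}=0$. By (14), all entries of $\Delta$ lie in $[0,B]$. Define the centers by

$$m_{\cdot j}=\tfrac12\mathbf 1-\frac{(I-\gamma W^\top)\Delta_{\cdot j}}{1-\gamma}.$$

Then $|m_{uj}-\frac12|\le2nB/(1-\gamma)=\frac18$. The value $\tilde\theta_{ik}$ is deterministic, and $\mathbb E\tilde\theta_{ij}=\tilde\theta_{ik}-\Delta_{ij}$.

In channel $i$, an arm $j$ with $(i,j)\in\mathcal A$ beats arm $k$ with probability $y_{ij}/2$. By Chebyshev's inequality, an excluded arm does so with probability at most $\bar\tau^2/B^2\le1/(4k)$. With probability at least $1/4$, no arm beats arm $k$. In that event $z_{ij}=h_{ij}$ for every $j$ with $(i,j)\in\mathcal A$. So Claim D.1 applies.

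**Step 3: the information available to the policy.** We show that

$$\tilde R\ge\frac{\kappa\sqrt{\beta T}}{4096H}.\tag{15}$$

By (11), we may assume that $\tilde R\le n\sqrt{kT}$, which is at most $T\bar\tau$. For an excluded pair,

$$\tilde R\ge T\,\mathbb E\big[x_{ij}(G)(\tilde\theta_{ik}-\tilde\theta_{ij})\big]\ge T(B\bar x_{ij}-\bar\tau).$$

Hence $\bar x_{ij}\le2\bar\tau/B\le\rho$.

Let $x'$ and $x''$ be the restrictions of $\bar x$ to $\mathcal A$ and to the excluded pairs. They sum to $\bar x$ on the columns $j<k$. The matrix $x'$ is dominated by a member of $Q_S$, so it satisfies (12). Every entry of $Mx''$ is at most $\rho$, so $\Lambda_{ij}(x'')\le1$. Therefore

$$\sum_{\mathcal A}y_{ij}\sqrt{V_{ij}}\,\Lambda_{ij}(\bar x)\le2\kappa.$$

Claim D.1, (13) and $2200H^2\beta=1/8$ now give

$$\tilde R\ge\frac{\sqrt{\beta T}}{1024H}\Big(\frac\kappa2-\frac{2\kappa}8\Big),$$

which is (15).

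**Step 4: the clipping error.** Since $(s-\frac18)_+\le2s^2$ for $s\ge0$, we have $\mathbb E|\tilde\mu_{uj}-\mu_{uj}|\le2\sigma_{uj}^2$. The rows of $M$ sum to one, so the subtracted term in (8) is at most

$$4T\sum_{u,j}\sigma_{uj}^2\le4n^3k^3.$$

By (11), the right side of (15) is at least $c'\mathcal C_k\sqrt T/\log(2k)$ for a universal $c'>0$. Using $\mathcal C_k\ge\sqrt{nk}$ and $T\ge T_0$, this is at least $\frac12c'\sqrt{C_0}\,n^5k^3$. For a large enough universal $C_0$, the clipping error is therefore at most half of the bound (15). By (8), every feasible policy has worst-case regret at least $c\,\mathcal C_k\sqrt T/\log k$. ∎
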